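# MEASURE WITHOUT FINDING: THE EPISODE COST OF THE CODE-SET CEILING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A frozen context-conditioned policy can be judged by its code-set ceiling: the success probability of the best of its $n$ training codes, averaged over new tasks. This number is usually measured by searching each task for its best code. We ask whether measuring is cheaper than finding. With $N$ tasks and at most $T$ episodes in each, we prove that the minimax error, over all adaptive ways of spending the episodes, is of order

$$\min\Big\{1,\ \frac1{\sqrt N}+\sqrt{\frac{n}{T\log N}}+\frac{\sqrt n}{T}\Big\},$$

with absolute constants and for all $n,T,N$. Committing to a code, in contrast, loses order $\sqrt{n/T}$ however large $N$ is. The ceiling can therefore be measured although almost every code goes untried in every task. If all episodes must be scheduled in advance, the middle term grows by a factor of order $\sqrt{\log(e+n/\log^2N)}$, and this is also tight. The optimal estimator simulates a quantum search with signed weights and averages the weights over tasks.

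## 1 INTRODUCTION

Context-based offline meta-reinforcement learning produces one policy and a library of codes, one per training task. *Trust, but Verify* (Anonymous, 2027) observes that the library often contains a code that solves an out-of-distribution task even when the encoder misses it. Its diagnosis rests on the *code-set ceiling*, the average performance of each task's best training code. A high ceiling calls for better code selection, and a low one calls for retraining. The paper estimates the ceiling by running every code three times in every task and cross-validating the winner, which gives the statistic $B_{\rm cv}$.

This protocol answers more than was asked. It names a good code for each task, while the diagnosis needs only one average. When outcomes are noisy, naming a code is expensive. Suppose each task has one slightly better code at a uniformly random index. Then every rule that commits after $T$ episodes loses order $\min\{1,\sqrt{n/T}\}$ (Auer et al., 2002; Bubeck et al., 2011). Since $B_{\rm cv}$ is unbiased for the success of such a rule, it inherits this loss as bias, and more tasks do not reduce it.

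We determine the cost of the average alone. For a small target error $\varepsilon$ and $N\ge C/\varepsilon^2$ tasks, the number of episodes needed per task is

$$\Theta\Big(\frac{n}{\varepsilon^2\log N}+\frac{\sqrt n}{\varepsilon}\Big),$$

against $\Theta(n/\varepsilon^2)$ for finding an $\varepsilon$-best code. At fixed accuracy the budget is $o(n)$ as soon as $N\to\infty$. With enough tasks it falls to the square root of the cost of finding, and no further. We also determine what is gained by choosing episodes in response to outcomes.

## 2 RELATED WORK

**Estimating a maximum.** The biases of plug-in and cross-validated maxima are studied by van Hasselt (2013), and improved single-task estimators by Nguyen et al. (2024). Related issues arise for solver portfolios (Cameron et al., 2016), routing oracles (Chen, 2026) and best-of-$N$ evaluation (Shah & Li, 2026). For growing $n$, the best general guarantee we know for the ceiling is $O(N^{-1/2}+\sqrt{n/T})$, from best-arm search in each task. Kong et al. (2020) show that estimating an optimal value can be easier than attaining it in linear contextual bandits. We assume no relation between tasks or codes.

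**Populations of coins.** With one coin per task, Tian et al. (2017) and Vinayak et al. (2019) obtain the Wasserstein rates $1/T$ and $1/\sqrt{T\log N}$. The multivariate extension of Tian et al. treats the dimension as fixed. Recent minimax results for pass@$N$ (arXiv:2612.08876) also have one success probability per task. Our results add the sharp dependence on $n$, and optimise over which coins are tossed. Our lower bounds use the moment-matching method of Lepski et al. (1999) and Cai & Low (2011).

**Polynomials for OR.** With deterministic outcomes the ceiling is the probability of a union. The threshold $\sqrt n$ then comes from approximate inclusion–exclusion (Linial & Nisan, 1990). The trade-off $\log N\approx n/T$ has noiseless counterparts in lossy population recovery (Polyanskiy et al., 2017) and in degree–weight trade-offs (Bogdanov & Williamson, 2017; Huang & Viola, 2022). Up to logarithms, $\sqrt n/\varepsilon$ is the quantum cost of best-arm identification (Wang et al., 2021). We borrow two tools from this literature. Lemma 2 is the bounded-error search of Høyer et al. (2003), written as a polynomial, and Proposition 2 uses the composition theorem of Ben-David et al. (2018). What we add is the joint rate for noisy outcomes, with no logarithmic slack, and lower bounds against every adaptive or scheduled design.

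## 3 THE PRICE OF THE CEILING

In this section we define the measurement problem and state its minimax rates. Throughout, $n\ge2$, $T\ge1$ and $N\ge3$. Logarithms are natural, and $c$, $C$ and all implied constants are absolute.

A task is described by $p\in[0,1]^n$, where $p_i$ is the success probability of training code $i$. Write $p^\star:=\max_ip_i$. A *population* is a law $P$ on $[0,1]^n$, and its ceiling is $B(P):=\mathbb E_P\,p^\star$.

**Audits.** An *audit* receives $N$ independent tasks from $P$, runs at most $T$ episodes in each, and outputs $\hat B$. An episode with code $i$ returns a fresh Bernoulli$(p_i)$ outcome. An *adaptive* audit chooses each task and code using all earlier outcomes and private randomness. A *scheduled* audit makes all these choices, possibly at random, before seeing any outcome. Define

$$R_{\rm ad}:=\inf_{\text{adaptive}}\ \sup_P\ \mathbb E|\hat B-B(P)|,$$

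and define $R_{\rm sch}$ likewise.

The upper bounds use only outcomes, so they apply to any checkpoint. They also cover returns scaled to $[0,1]$, since a return $G$ can be replaced by a Bernoulli$(G)$ draw. The lower bounds are realised by one-step MDPs in which code $i$ takes action $i$, so that the trajectory reveals nothing beyond the outcome.

**Theorem 1 (Adaptive audits).**
$$R_{\rm ad}\asymp\min\Big\{1,\ \frac1{\sqrt N}+\sqrt{\frac{n}{T\log N}}+\frac{\sqrt n}{T}\Big\}.$$

The first term is the error from sampling tasks. The second says that pooling multiplies the budget of each task by $\log N$. The third is an identifiability limit that remains with infinitely many tasks.

**Theorem 2 (Scheduled audits).**
$$R_{\rm sch}\asymp\min\Big\{1,\ \frac1{\sqrt N}+\sqrt{\frac{n\log(e+n/\log^2N)}{T\log N}}+\frac{\sqrt n}{T}\Big\}.$$

Reacting to outcomes thus saves a factor of order $\log n$ in episodes when $N$ is polynomial in $n$. It saves only a constant factor once $\log N\ge\sqrt n$.

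**Corollary 1 (The distribution of per-task ceilings).** *Both theorems remain true when the goal is to estimate the law of $p^\star$ in Wasserstein-1 distance.*

## 4 THE AUDIT: BATCH, AMPLIFY AND BISECT

**The procedure.** Put $K:=\min\{T,\log N\}$ and $b:=\lfloor T/K\rfloor$. A *batch* is a group of at most $b$ episodes in one task. In each task the audit first locates $p^\star$ roughly. It then spends at most $K/8$ batches on an unbiased estimate of the result of a much finer search. That estimate carries a signed weight as large as $e^{K/8}$, so it says little about its own task. Averaging over $N\ge e^K$ tasks removes the noise.

One definition tracks both episodes and weights. A function $f(p)$ has *cost* $c$ if some statistic $Z$, computed from at most $c$ batches, satisfies $\mathbb E_pZ=f(p)$ for all $p$ and $|Z|\le e^c$.

**Lemma 1 (Costs add).**

*(a) Let $Q$ be multilinear, with absolute coefficients summing to at most $e^a$, where $a\ge0$. If $f_1,\dots,f_r$ have costs $c_1,\dots,c_r$, then $Q(f_1,\dots,f_r)$ has cost $a+\sum_ic_i$. The $f_i$ may coincide.*

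*(b) An average of functions of cost $c$ has cost $c$.*

*(c) Let $f\in[0,1]$ have cost $c$, and let $r$ be odd. The probability that a majority of $r$ independent $f$-coins land heads has cost $r(c+2)$.*

The next lemma searches $n'$ noisy tests at the cost of $\sqrt{n'}$. It rests on the map $s\mapsto s(3-4s)^2$, which preserves $[0,1]$ and uses three evaluations to multiply a small probability by about nine.

**Lemma 2 (Search at square-root cost).** *Let $f_1,\dots,f_{n'}$ take values in $[0,1]$ and have cost $c\ge1$. There is a function $G$ with values in $[0,1]$ and cost $O(c\sqrt{n'})$ such that $G\ge2/3$ wherever all $f_j\le1/3$, and $G\le1/3$ wherever some $f_j\ge2/3$.*

For an integer $\kappa\ge1$, set $\lambda_\kappa:=1$ for adaptive audits and $\lambda_\kappa:=\log(e+n/\kappa^2)$ for scheduled audits. With $A$ a large absolute constant, put

$$\rho_\kappa:=\frac A\kappa\sqrt{\frac{n\lambda_\kappa}{b}}.\tag{1}$$

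**Lemma 3 (Testing one task's ceiling).** *For every $t\in[0,1]$ and $\kappa\ge1$ there is a function $G$ with values in $[0,1]$ and cost $O(\kappa)$ such that $G\ge2/3$ if $p^\star\le t-\rho_\kappa$, and $G\le1/3$ if $p^\star\ge t+\rho_\kappa$. In the scheduled case, the codes that are run depend neither on outcomes nor on $t$.*

The resolution improves as $1/\kappa$ in the number of batches, whereas ordinary averaging gives $1/\sqrt\kappa$. A bisection over $t$ with $\kappa\asymp K$ then reaches accuracy of order $\sqrt{n\lambda_\kappa/(TK)}$. Appendix A gives the proofs.

## 5 WHY NO AUDIT DOES BETTER

Two constructions are needed. With few tasks, the difficulty is a small and unknown number of slightly better codes. With many tasks, it is that the maximum is far from every polynomial of low degree.

**Proposition 1 (Rare better codes).** *There is $c_0>0$ such that, if $\log N\le c_0\sqrt n$, then*
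$$R_{\rm ad}\ge c\min\Big\{1,\sqrt{\frac n{T\log N}}\Big\},\qquad R_{\rm sch}\ge c\min\Big\{1,\sqrt{\frac{n\log(e+n/\log^2N)}{T\log N}}\Big\}.$$

**Proposition 2 (Low-degree blindness).** *For all $N$, $R_{\rm ad}\ge c\min\{1,\sqrt n/T\}$. If $c_0\sqrt n\le\log N\le T$, then also $R_{\rm ad}\ge c\sqrt{n/(T\log N)}$.*

*Proof idea.* In Proposition 1 each code is better with probability $y$, and $y$ varies across tasks. The probability of any event in one task is a polynomial in $y$. An adaptive audit can pursue a promising code, so this polynomial cannot be bounded by treating codes independently. We bound it for complex $y$ with a potential that charges every episode the same amount. Cauchy's estimate then shows that only $O(\log N)$ moments of $y$ are visible. In Proposition 2, a finite difference turns an approximation of the maximum into an approximation of an OR of majorities. Appendix B gives the proofs.

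The saving requires a change of design as well as a change of estimator. Remark 1 shows that if every code is run equally often, no estimator gains from pooling over a wide range of $N$.

## 6 LIMITATIONS AND CONCLUSION

The rates are worst-case, the constants are large, and we report no experiments. We do not claim an improvement for twenty codes and ten tasks. In the seeded deterministic Meta-World harness of Anonymous (2027), the all-codes rollouts give each task's ceiling exactly. Our results matter for noisy outcomes or for libraries larger than the budget. The cap on episodes per task is also essential. If only the total is limited, multilevel Monte Carlo can spend heavily on a few tasks (Giles & Goda, 2019), and the problem changes.

Under that cap the answer is complete up to constants. Learning how good the best code is on average costs less than finding it, by a factor of order $\min\{\log N,\sqrt n/\varepsilon\}$ in episodes per task.

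## A PROOFS FOR SECTION 4

### A.1 Standard tools

**(F1)** Let $u>0$ and $0<\delta\le1/3$. The largest success probability among $s$ codes can be estimated to within $u$, with probability at least $1-\delta$, from at most $Csu^{-2}\log(1/\delta)$ adaptive episodes. This is median elimination (Even-Dar et al., 2006) followed by a sample mean. By Hoeffding's inequality and a union bound, $Csu^{-2}\log(s/\delta)$ episodes spread equally also suffice. For $u\ge1$ no episode is needed.

**(F2)** An $L$-Lipschitz function on $[-1,1]$ is uniformly within $CL/d$ of a polynomial of degree $d$ (Jackson's theorem; DeVore & Lorentz, 1993). A degree-$d$ polynomial bounded by $1$ on $[-1,1]$ has absolute coefficient sum at most $3^{d+1}$. Indeed, its Chebyshev coefficients are at most $2$ in absolute value, and the $j$th Chebyshev polynomial has absolute coefficient sum at most $3^j$.

### A.2 Proof of Lemma 1

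For (a), substitute into $Q$ statistics computed from fresh episodes and fresh randomness. They are independent given $p$, so multilinearity gives the correct mean. The result is at most $e^{a+\sum c_i}$ in absolute value. For (b), choose one of the functions at random. For (c), the majority probability is a sum of distinct products $\prod_{i\in S}f_i\prod_{i\notin S}(1-f_i)$ with every $f_i=f$. Its absolute coefficient sum is at most $3^r$, so (a) applies. $\square$

None of these operations uses outcomes to choose which codes are run.

### A.3 Proof of Lemma 2

For $\ell\ge0$, let $f_{j,\ell}$ be the majority probability of $O(\ell+1)$ independent $f_j$-coins. By Hoeffding's inequality we can arrange that $f_{j,\ell}\le20^{-\ell-1}$ where $f_j\le1/3$, and $f_{j,\ell}\ge1-20^{-\ell-1}$ where $f_j\ge2/3$. Define

$$a_\ell:=\frac1{n'}\sum_{j=1}^{n'}\prod_{i=0}^{\ell}f_{j,i},\qquad G_0:=1,\qquad s_\ell:=9^\ell a_\ell G_\ell,\qquad G_{\ell+1}:=G_\ell\big(1-\tfrac43s_\ell\big)^2.$$

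Take $G:=G_L$ with $L:=\lceil\log_9(6n')\rceil$.

*Range.* We have $s_0\in[0,1]$ and $0\le a_{\ell+1}\le a_\ell$. If $s_\ell=\sin^2\vartheta$, then

$$0\le s_{\ell+1}\le s_\ell(3-4s_\ell)^2=\sin^2 3\vartheta\le1.$$

Hence every $s_\ell$, and therefore every $G_\ell$, lies in $[0,1]$.

*Correctness.* If all $f_j\le1/3$, then $\sum_\ell s_\ell\le\sum_\ell9^\ell20^{-\ell-1}=1/11$. So $G\ge1-\frac83\cdot\frac1{11}>\frac23$. If some $f_j\ge2/3$, then $a_L\ge1/(2n')$. Since $s_L\le1$, we get $G\le2n'/9^L\le1/3$.

*Cost.* By Lemma 1, $a_\ell$ has cost $O((\ell+1)^2c)$. The function $G_{\ell+1}$ is multilinear in three copies of $G_\ell$ and two copies of $a_\ell$, with absolute coefficient sum $(1+\frac439^\ell)^2$. Thus

$$\operatorname{cost}(G_{\ell+1})\le3\operatorname{cost}(G_\ell)+O((\ell+1)^2c).$$

Because $\sum_\ell(\ell+1)^23^{-\ell}$ converges, $G$ has cost $O(3^Lc)=O(c\sqrt{n'})$. $\square$

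### A.4 Proof of Lemma 3

*Case $\kappa^2\le n$.* Partition the codes into $\kappa^2$ blocks of size at most $2n/\kappa^2$. For $A$ large, (F1) and (1) show that one batch estimates a block's maximum to within $\rho_\kappa/2$ with probability at least $2/3$. Let $f_j$ be the probability that the estimate for block $j$ exceeds $t$. It has cost $1$, and Lemma 2 with $n'=\kappa^2$ gives the claim.

*Case $\kappa^2>n$.* Put $D:=\lceil\kappa/\sqrt n\rceil$, so that $\rho_\kappa\ge1/(D\sqrt b)$. Run one code, with success probability $q$, for $b$ episodes, and let $X$ count its successes. Simulate $X'\sim\mathrm{Bin}(b,t)$ privately. With $\varphi(x):=\max\{-1,\min\{1,x/4\}\}$, set

$$h(q):=\mathbb E\,\varphi\big((X-X')/\sqrt b\big).$$

This function has cost $1$ and is nondecreasing. By symmetry, $h(t)=0$. Differentiating the binomial law gives

$$h'(q)=b\,\mathbb E\big[\varphi((U+1)/\sqrt b)-\varphi(U/\sqrt b)\big],$$

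where $U$ is the difference of independent $\mathrm{Bin}(b-1,q)$ and $\mathrm{Bin}(b,t)$ variables.

Suppose $|q-t|\le1/\sqrt b$. Then $\mathbb EU^2\le b/2+(\sqrt b+1)^2\le9b/2$, so $|U|\le3\sqrt b$ with probability at least $1/2$. On that event the bracket equals $1/(4\sqrt b)$, and it is never negative. Hence $h'(q)\ge\sqrt b/8$. It follows that $h(q)\ge1/(8D)$ for $q\ge t+\rho_\kappa$, and $h(q)\le-1/(8D)$ for $q\le t-\rho_\kappa$.

Consider the ramp that equals $1/6$ below $-1/(8D)$, equals $5/6$ above $1/(8D)$, and is linear in between. By (F2), some polynomial $Q$ of degree $O(D)$ is within $1/6$ of it on $[-1,1]$. Then $f_i:=Q(h(p_i))$ lies in $[0,1]$ and has cost $O(D)$, by (F2) and Lemma 1(a). It is at most $1/3$ if $p_i\le t-\rho_\kappa$, and at least $2/3$ if $p_i\ge t+\rho_\kappa$. Lemma 2 gives $G$ at cost $O(D\sqrt n)=O(\kappa)$.

In both cases $t$ enters only the processing of outcomes. The only adaptive step is (F1), and the scheduled case uses its equal-allocation form. $\square$

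### A.5 Upper bounds in Theorems 1 and 2 and Corollary 1

Let $1\le k\le K$ be an integer, to be fixed below. Put $\varepsilon:=\rho_k$ and $W:=\min\{1,k\varepsilon\}$. The following steps are carried out independently in each task.

**Localisation.** We find an interval $I=[v,v+W]\subseteq[0,1]$ that contains $p^\star$ with probability at least $1-1/N$. If $W=1$, take $I=[0,1]$. Otherwise (1) forces $b>1$, so $K=\log N$. Apply (F1) with $u=W/2$ and $\delta=1/N$. In the scheduled case, note that

$$\log(nN)\le\lambda_k+2\log k+K\le4\lambda_kK.$$

In both cases the number of episodes is at most $16CbK/A^2$, which is at most $T/2$ for $A$ large.

**An ideal bisection.** Let $J\ge0$ be the least integer with $W(2/3)^J\le6\varepsilon$. Then $J=O(\log(2k))$. Consider a random process, which the audit will only simulate, producing intervals $I=I_J\supset\dots\supset I_0$. Step $j$ tosses a coin and keeps the lower two thirds of $I_j$ on heads and the upper two thirds on tails. By the choice of $J$, we have $|I_0|\le6\varepsilon$ and

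$$6\varepsilon(3/2)^{j-1}\le|I_j|\le6\varepsilon(3/2)^j\qquad(1\le j\le J).$$

To define the coin, put $\kappa_j:=\lceil k(2/3)^{(j-1)/2}\rceil\le k$. The inequality $\log(e+xy)\le y\log(e+x)$ for $y\ge1$ gives

$$\rho_{\kappa_j}\le\varepsilon(k/\kappa_j)^2\le|I_j|/6.$$

Take $G$ from Lemma 3 with $\kappa=\kappa_j$ and $t$ the midpoint of $I_j$. The coin of step $j$ is the majority of $O(j)$ independent $G$-coins, with enough of them that its error is at most $2^{-j}$. If $p^\star\in I_j$, then $p^\star\in I_{j-1}$ except with probability $2^{-j}$.

Let $\xi$ be the left endpoint of $I_0$. If $p^\star$ is first lost at step $j$, then $|\xi-p^\star|\le|I_j|$. Including the failure of localisation,

$$\mathbb E|\xi-p^\star|\le6\varepsilon\sum_{j\ge0}(3/4)^j+\frac1N=24\varepsilon+\frac1N.\tag{2}$$

**Simulation.** For a path $\omega\in\{\text{heads},\text{tails}\}^J$, let $x_\omega\in I$ be its output and $\pi_\omega(p)$ its probability given $I$. This probability is a product of $J$ majority probabilities or their complements. By Lemmas 1 and 3, $2^J\pi_\omega$ has cost

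$$O(J)+\sum_{j=1}^JO(j\kappa_j)=O(k+J^2)\le C_1k,$$

where $C_1\ge1$ is absolute. Now fix $k:=\lfloor K/(8C_1)\rfloor$. If this is zero, then $N$ or $T$ is bounded by an absolute constant and the claimed upper bounds are trivial.

The audit draws $\omega$ uniformly and computes the statistic $Z$ for $2^J\pi_\omega$. This takes at most $T/8$ further episodes, and $|Z|\le e^{K/8}$. For every function $\psi$,

$$\mathbb E[Z\psi(x_\omega)\mid p,I]=\mathbb E[\psi(\xi)\mid p,I].\tag{3}$$

The interval $I$ affects only the thresholds, so the scheduled version chooses all its episodes in advance.

**The estimate.** Let $\hat B$ be the average over tasks of $Y:=v+Z(x_\omega-v)$. By (3), $\mathbb EY=\mathbb E\xi$. Also $|Y|\le1+We^{K/8}$. Using (2), $W\le K\varepsilon$ and $N\ge e^K$,

$$\mathbb E|\hat B-B(P)|\le24\varepsilon+\frac1N+\frac{1+We^{K/8}}{\sqrt N}=O(\varepsilon+N^{-1/2}).$$

Since $b\ge T/(2K)$ and $k\asymp K$, we have $\varepsilon=O(\sqrt{n\lambda_k/(TK)})$. If $K=\log N$, this is the middle term of the relevant theorem. If $K=T\ge\sqrt n$, then $\lambda_k=O(1)$ and it is the last term. If $K=T<\sqrt n$, the claimed bound is trivial.

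**The distribution.** For $u\in[0,1]$, put

$$S(u):=\mathbf 1\{u<v\}+Z\,\mathbf 1\{v\le u<x_\omega\}.$$

Then $\mathbb ES(u)=\Pr(\xi>u)$ by (3), and $\int_0^1S^2\le1+We^{K/4}$. By Cauchy–Schwarz, the average of $S$ over tasks is at expected $L^1$ distance at most

$$\sqrt{(1+We^{K/4})/N}\le(1+We^{K/4})/\sqrt N=O(\varepsilon+N^{-1/2})$$

from the survival function of $\xi$. Wasserstein-1 distance is the $L^1$ distance between survival functions, and (2) bounds it for the laws of $\xi$ and $p^\star$. Output a law whose survival function is closest in $L^1$ to the average of $S$, up to $1/N$. This at most doubles the error, plus $1/N$. $\square$

## B PROOFS FOR SECTION 5

### B.1 Standard tools and a reduction to one task

**(F3)** Let $f$ be continuous on a compact subset of a Euclidean space, at uniform distance $E$ from the polynomials of total degree at most $d$. Then there are two probability measures on that set with equal moments up to total degree $d$ whose means of $f$ differ by $2E$. This is Hahn–Banach duality.

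**(F4)** A degree-$r$ polynomial on an interval of length $\ell$ satisfies $\|Q'\|_\infty\le2r^2\|Q\|_\infty/\ell$ (Markov's inequality; DeVore & Lorentz, 1993).

**(F5)** Write $\widetilde{\deg}(f)$ for the least degree of a real polynomial within $1/3$ of the Boolean function $f$ on every input. For every total Boolean $f$, $\widetilde{\deg}(\mathrm{OR}_s\circ f)=\Omega(\sqrt s\,\widetilde{\deg}(f))$ (Ben-David et al., 2018). Also $\widetilde{\deg}(\mathrm{MAJ}_M)=\Omega(M)$ (Paturi, 1992).

A *test* runs at most $T$ episodes in a single task and then accepts or rejects.

**Lemma 4 (From tests to audits).** *Suppose that the acceptance probabilities of every adaptive test under populations $P_0$ and $P_1$ differ by at most $1/(2N)$. Then $R_{\rm ad}\ge|B(P_0)-B(P_1)|/4$. The same holds for scheduled tests and $R_{\rm sch}$.*

*Proof.* Change the tasks from $P_0$ to $P_1$ one at a time. In each change, the other $N-1$ tasks can be simulated with private randomness. Any event about the audit's output then becomes a test of the same type on the remaining task. So the output laws under $P_0$ and $P_1$ are within total variation $1/2$. The sum of the two risks is therefore at least $|B(P_0)-B(P_1)|/2$. $\square$

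Below, $r:=\lceil\log_2(2N)\rceil$. Thus $2^{-r}\le1/(2N)$ and $\log N\le r\le4\log N$. We write $\mathbb E_\circ$ for expectation in the task with every $p_i=1/2$.

### B.2 Proof of Proposition 1

**The populations.** Fix $\Delta\in(0,1/4]$. Under $P^y$, each $p_i$ independently equals $1/2+\Delta$ with probability $y$, and $1/2$ otherwise. Then

$$B(P^y)=\tfrac12+\Delta\big(1-(1-y)^n\big).$$

Put $y_0:=8r^2/n$ and $\eta:=4y_0$. Choose $c_0$ small enough that $\eta\le1/4$.

No polynomial $Q$ of degree at most $r$ is within $1/8$ of $(1-y)^n$ on $[0,y_0]$. Such a polynomial would have $Q(0)\ge7/8$ and $Q(1/n)\le1/2$, so $\|Q'\|_\infty\ge3n/8$. But (F4) gives $\|Q'\|_\infty\le9n/32$.

By (F3) there are laws $w_0,w_1$ on $[0,y_0]$ with $r$ equal moments whose means of $(1-y)^n$ differ by at least $1/4$. The populations $P_j:=\int P^y\,dw_j(y)$ then have ceilings at least $\Delta/4$ apart.

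**Reduction to a complex bound.** Fix a test. Let $L_i$ be the product, over its episodes with code $i$, of $1+2\Delta$ for a success and $1-2\Delta$ for a failure. Its acceptance probability under $P^y$ is the polynomial

$$a(y)=\mathbb E_\circ\Big[\mathbf 1\{\text{accept}\}\prod_{i=1}^n\big(1+y(L_i-1)\big)\Big].$$

Suppose that every test satisfies

$$|a(y)|\le2^r\quad\text{for all complex }y\text{ with }|y|=\eta.\tag{4}$$

By Cauchy's estimate, the $j$th coefficient of $a$ is at most $2^r\eta^{-j}$ in absolute value. The means of $a$ under $w_0$ and $w_1$ thus differ by at most $2^r\sum_{j>r}4^{-j}\le2^{-r}$. Lemma 4 gives risk at least $\Delta/16$. It remains to establish (4) for suitable $\Delta$.

**Adaptive tests.** Fix $y$ with $|y|=\eta$. For $L>0$ define

$$g(L):=L-1-\log L,\qquad V(L):=1+\operatorname{Re}(y)(L-1)+8\eta\,g(L).$$

We claim that $V(L)\ge|1+u|$, where $u:=y(L-1)$, and that $V(L)\ge3/4$.

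- If $L\le2$, then $g(L)\ge(L-1)^2/8$, because $g''\ge1/4$ on $(0,2]$. Hence $|1+u|\le1+\operatorname{Re}u+|u|^2/2\le V(L)$. Also $V(L)\ge1-\eta\ge3/4$.
- If $L\ge2$, then $g(L)\ge(L-1)/4$, by convexity, $g(1)=0$ and $g(2)>1/4$. Hence $V(L)\ge1+\operatorname{Re}u+2|u|\ge1+|u|$, which gives both claims.

Under $\mathbb E_\circ$, an episode with code $i$ multiplies $L_i$ by $1\pm2\Delta$ with equal probability, whatever the history. The conditional mean of $V(L_i)$ therefore becomes

$$V(L_i)-4\eta\log(1-4\Delta^2)\le V(L_i)+32\eta\Delta^2\le V(L_i)\,e^{43\eta\Delta^2}.$$

The other $L_j$ do not change, and $\prod_iV(L_i)$ starts at $1$. Induction over the at most $T$ episodes gives

$$|a(y)|\le\mathbb E_\circ\prod_iV(L_i)\le e^{43\eta\Delta^2T}.$$

Since $\eta=32r^2/n$, condition (4) holds with $\Delta^2=\min\{1/16,\ cn/(rT)\}$.

**Scheduled tests.** Condition on the schedule, and let code $i$ receive $m_i$ episodes. The $L_i$ are now independent, with mean $1$ and variance at most $e^{x_i}-1$, where $x_i:=4\Delta^2m_i$. Therefore

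$$\mathbb E_\circ|1+y(L_i-1)|\le1+\min\big\{2\eta,\ \tfrac12\eta^2(e^{x_i}-1)\big\}.\tag{5}$$

The minimum is at most $2\eta x_i/\log(1/\eta)$. For $x_i\ge\log(1/\eta)$ this follows from its first entry. For smaller $x_i$ it follows from the second, since convexity gives $e^{x_i}-1\le x_i/(\eta\log(1/\eta))$. Multiplying over $i$,

$$|a(y)|\le\exp\big(8\eta\Delta^2T/\log(1/\eta)\big).$$

So (4) holds with $\Delta^2=\min\{1/16,\ cn\log(1/\eta)/(rT)\}$. Finally, $\eta\le1/4$ implies $\log(1/\eta)\asymp\log(e+n/\log^2N)$. $\square$

*Remark 1 (Running every code equally often).* Suppose every $m_i$ equals $m$, and take $\Delta^2=\min\{1/16,\log n/(8m)\}$. The second entry of (5) gives $|a(y)|\le\exp(512r^4/\sqrt n)$, so (4) holds whenever $\log N\le cn^{1/6}$. In that range, every estimator based on equal allocation has worst-case error at least $c\min\{1,\sqrt{\log n/m}\}$. With the same $T=nm$ episodes, the middle term of Theorem 2 is smaller than $\sqrt{\log n/m}$ by a factor of order $\sqrt{\log N}$.

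### B.3 Proof of Proposition 2

**Lemma 5 (Approximating the maximum).** *Every polynomial $F$ of total degree at most $d$, where $d\ge1$, satisfies*
$$\sup_{x\in[-1,1]^n}\big|F(x)-\max_ix_i\big|\ge c\min\{1,\sqrt n/d\}.$$

*Proof.* Call the supremum $E$. Let $M$ be odd and put $\delta:=1/(2M)$. For $\sigma\in\{\pm1\}^{(n-1)\times M}$, let $u_i:=\delta\sum_j\sigma_{ij}$, so that $\delta\le|u_i|\le1/2$. Define

$$H(\sigma):=\frac{F(0,u+\delta\mathbf 1)-F(0,u-\delta\mathbf 1)}{2\delta}.$$

With the maximum in place of $F$, this equals $1$ if some $u_i\ge\delta$, and $0$ if all $u_i\le-\delta$. Thus $H$ has degree at most $d$ and is within $2ME$ of $\mathrm{OR}_{n-1}\circ\mathrm{MAJ}_M$. By (F5), $E\le1/(6M)$ would imply $d\ge c_1M\sqrt{n-1}$ for an absolute $c_1>0$. Take $M$ to be the least odd integer exceeding $d/(c_1\sqrt{n-1})$. Then $E>1/(6M)$, which proves the lemma. $\square$

By Lemma 5 and (F3), there are laws $\mu_0,\mu_1$ on $[-1,1]^n$ with equal moments up to total degree $d$ whose mean maxima differ by at least $c\min\{1,\sqrt n/d\}$. For $0<w\le1/2$, let $P_j$ be the law of $p=\frac12\mathbf 1+wx$ with $x\sim\mu_j$. Then

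$$|B(P_0)-B(P_1)|\ge cw\min\{1,\sqrt n/d\}.\tag{6}$$

For the first claim, take $d=T$ and $w=1/2$. The acceptance probability of any test is a polynomial in $p$ of total degree at most $T$. It therefore has the same mean under both populations, and Lemma 4 applies.

For the second claim, take $d=r$ and $w:=\sqrt{r/(64T)}\le1/4$. Fix a test, padded to exactly $T$ episodes, and fix $x\in[-1,1]^n$. Let $i_\tau$ be the code and $\zeta_\tau\in\{\pm1\}$ the outcome of episode $\tau$. The acceptance probability at $p=\frac12\mathbf 1+zx$ is

$$a_x(z)=\mathbb E_\circ\Big[\mathbf 1\{\text{accept}\}\prod_{\tau=1}^T(1+2zx_{i_\tau}\zeta_\tau)\Big].$$

For complex $z$, the squared modulus of each factor has conditional mean at most $1+4|z|^2$. By Cauchy–Schwarz, $|a_x(z)|\le e^{2|z|^2T}$, which is at most $2^r$ on $|z|=4w$.

The coefficient of $z^j$ is a homogeneous polynomial of degree $j$ in $x$, and Cauchy's estimate bounds it by $2^r(4w)^{-j}$. For $j\le r$ it has equal means under $\mu_0$ and $\mu_1$. The two means of $a_x(w)$ therefore differ by at most $2\cdot2^r\sum_{j>r}4^{-j}\le2^{-r}$. Lemma 4 and (6) now give

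$$R_{\rm ad}\ge c\sqrt{r/T}\,\min\{1,\sqrt n/r\}\ge c'\sqrt{n/(T\log N)},$$

where the last step uses $r\ge c_0\sqrt n$. $\square$

### B.4 Lower bounds in Theorems 1 and 2 and Corollary 1

For populations supported on the all-zero and all-one vectors, the problem is to estimate a Bernoulli mean from $N$ samples. Hence $R_{\rm sch}\ge R_{\rm ad}\ge c/\sqrt N$. Proposition 2 supplies the term $\min\{1,\sqrt n/T\}$.

For the middle terms, Proposition 1 covers $\log N\le c_0\sqrt n$. Otherwise $\log(e+n/\log^2N)=O(1)$, so the two middle terms have the same order. The second claim of Proposition 2 supplies that term when $\log N\le T$. When $\log N>T$, it is already $O(\sqrt n/T)$.

Finally, the means of two laws differ by at most their Wasserstein-1 distance, so the same lower bounds hold in Corollary 1. $\square$
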